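# Greedy Splits and Optimal Power: Minimax Testing for Heterogeneous Partial Effects via Random Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random forests are often used to ask whether partial effects vary across a population. Little is known about which departures from homogeneity they can detect, because their partitions are chosen greedily from the data. We study the generalized likelihood ratio statistic that Masini and Medeiros (2025) proposed for the model $\mathbb E[Y|X,Z]=X^\top\beta(Z)$, with $Z\in[0,1]^d$. With Gaussian errors, a held-out estimation sample, and a Bonferroni correction over subsample and leaf sizes, the test is valid in finite samples. We prove that it detects $\gamma$-Hölder alternatives at $L^2$ distance $n^{-2\gamma/(4\gamma+d)+o(1)}$ from the null, provided the heterogeneity is not confined to the boundary. This holds for every $\gamma\ge d/4$, without knowledge of $\gamma$, and no test has a better exponent. The trees minimize the residual sum of squares over all balanced cuts. We impose no impurity decrease condition, no additivity, and no constraint on the shape of the cells. The proof rests on a dichotomy for greedy trees. At each interior point, with probability $n^{-o(1)}$, a tree either produces a nearly cubic leaf or captures part of the signal.

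**Keywords:** random forests; heterogeneous partial effects; generalized likelihood ratio; minimax testing.

## 1 Introduction

A researcher who reports heterogeneous partial effects needs evidence that the heterogeneity is real. When the effects are estimated by a random forest, a natural check compares the fit of the forest with that of a constant-coefficient regression. A failure to reject is informative only if we know how small a departure the comparison would have found.

This paper answers that question for the forest with least-squares leaves of Masini and Medeiros (2025). On the polynomial scale, a test based on this forest is as sensitive as any test can be.

### 1.1 Motivation

Fan, Zhang and Zhang (2001) gave two reasons for using generalized likelihood ratio tests with classical smoothers. The null law is free of nuisance parameters, which they called the Wilks phenomenon. The tests also attain the minimax separation rate of Ingster (1993). Masini and Medeiros carry the statistic over to forests and study its null law, but not its power.

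Power depends on the shape of the leaves. A partition into $L$ cubes resolves features of width $L^{-1/d}$. The diameter bounds of Wager and Athey (2018) and Masini and Medeiros guarantee at best $L^{-K(\alpha)/d}$. Here each child node receives at least a fraction $\alpha$ of its parent's observations, and $K(\alpha)=\log(1-\alpha)/\log\alpha$. At the value $\alpha=0.005$ used in the simulations of the latter paper, $K(\alpha)<0.001$.

Balance and random split directions alone cannot give the exponent $1/d$. A rule that cuts the first coordinate at its $\alpha$-quantile and the others at their medians has both properties, yet its typical leaves are polynomially elongated. We must therefore analyze the greedy rule itself. Near the detection boundary the noise drives most splits, the same noise is reused at every level, and a weak signal may divert the splits away from the rest of the signal.

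### 1.2 Main contributions and comparison to the literature

Our main result, Theorem 2, shows that the forest test attains the minimax exponent adaptively for $\gamma\ge d/4$. To our knowledge, it is the first minimax testing result for trees with greedy, response-dependent splits. The second result, Theorem 4, describes the geometry of such trees when the signal is too weak to determine the splits.

Optimal tests based on kernels or deterministic partitions are well understood; see Horowitz and Spokoiny (2001), Guerre and Lavergne (2002), and Baraud, Huet and Laurent (2003). From this literature we borrow the idea of combining many resolutions. Arias-Castro, Pelletier and Saligrama (2018), following Ingster, show that regular histograms give optimal tests at every smoothness level. Work on forest-based tests has concentrated on validity and consistency, as in Mentch and Hooker (2016) and Panda, Shen and Vogelstein (2018). Wager (2024) raises the related question of optimal power in validating treatment heterogeneity.

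Sharp results for trees mostly concern estimation. Mourtada, Gaïffas and Scornet (2020) obtain minimax rates for partitions that ignore the data. Bettinger, Portier and Saumard (2026) obtain them by constraining the shape of the cells. Rates for greedy trees have been derived under additivity (Klusowski and Tian, 2024) or sufficient impurity decrease (Chi et al., 2022; Xu, Cai and Tan, 2026). These conditions exclude the rapidly oscillating alternatives that make testing hard. Cattaneo, Klusowski and Yu (2025) study noise-driven splits without a balance constraint and obtain negative results.

The proof adapts three ideas from other areas. A Brownian maximum can be located with few queries (Grill, Valko and Munos, 2018). A Gaussian vector stays Gaussian after adaptive linear queries, as used by Bolthausen (2014). Near ties can be excluded one coordinate at a time, as in the isolation lemma of Mulmuley, Vazirani and Vazirani (1987).

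### 1.3 Outline of the Paper

Section 2 defines the model and the test. Section 3 states the results, and Section 4 discusses their limits. Appendix A proves the theorems, using the lemmas in Appendix B.

### 1.4 Notation

Throughout, $\ell=\log n$ and $n$ is large. We write $|\cdot|$ for the Euclidean norm of a vector and the volume of a set. A *box* is an axis-parallel rectangle in $[0,1]^d$. The positive constants $c,C$ may change from line to line. They, and all $o(1)$ terms, depend only on the fixed parameters of the problem. An event has *overwhelming probability* if its probability is at least $1-e^{-c\ell^2}$.

## 2 Setup

**Assumption 1 (Conditional Linear Model).** We observe $n$ independent copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times[0,1]^d$, and the following hold.

(a) (Errors) $Y=X^\top\beta(Z)+\sigma\varepsilon$, where $\varepsilon\sim\mathsf N(0,1)$ is independent of $(X,Z)$ and $\sigma>0$ is unknown.

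(b) (Design) $X$ is bounded and $Z$ has a density $g$. Both $g$ and $\Omega(z)=\mathbb E[XX^\top|Z=z]$ are Lipschitz. The density and the eigenvalues of $\Omega$ are bounded away from zero.

The design law is unknown. The coordinates of $Z$ may be dependent, and $X$ may depend on $Z$. The null hypothesis is
$$\mathcal H_0:\ \beta(\cdot)\text{ is constant}.$$

**Example 1 (Regression and treatment effects).** If $X=1$, the split criterion below is that of CART, and $\mathcal H_0$ says that $Z$ does not predict $Y$. If $X=(1,T)^\top$ for a treatment $T$, then $\mathcal H_0$ says that neither the baseline nor the effect varies with $Z$.

Consider a subsample of size $s$, and let $N(Q)$ count its points in a box $Q$. A *cut* $(j,c)$ divides $Q$ into $Q^-=Q\cap\{y_j\le c\}$ and $Q^+=Q\setminus Q^-$. It is *admissible* if both sides contain at least $\alpha N(Q)$ points.

A tree is grown from the unit cube. At each node we draw a nonempty set $J$ of directions, independently of everything else. Among the admissible cuts with $j\in J$, we choose one that minimizes the total residual sum of squares from regressing $Y$ on $X$ separately on the two sides. The threshold is placed at an observed value, and ties are broken by a fixed rule. Let $\mathcal T_k$ be the partition obtained by stopping at nodes that have at most $k$ points or no admissible cut.

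**Algorithm 1 (Forest likelihood ratio test at level $\tau$).**

1. Divide the sample into a splitting part $\mathcal B$ of size $\lfloor n/2\rfloor$ and an estimation part $\mathcal A$.
2. For each power of two $s\le n/2$, grow $B$ trees on independently drawn subsets of $\mathcal B$ of size $s$.
3. For each such $s$ and each power of two $k\le s$, fit least squares on $\mathcal A$ within the cells of each $\mathcal T_k$, and average the fitted values over the $B$ trees. Let $\mathsf{RSS}_{s,k}$ be the resulting residual sum of squares on $\mathcal A$. Let $\mathsf{RSS}_0$ be that of the constant-coefficient regression on $\mathcal A$. Set
$$\Lambda_{s,k}=\frac{\#\mathcal A}{2}\log\frac{\mathsf{RSS}_0}{\mathsf{RSS}_{s,k}}.$$
4. Let $\mathsf p_{s,k}$ be the probability of a value at least $\Lambda_{s,k}$ when the responses in $\mathcal A$ are replaced by independent standard Gaussians, with the trees and the design held fixed.
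5. Reject if $\min_{s,k}\mathsf p_{s,k}$ is at most $\tau$ divided by the number of pairs $(s,k)$.

When $J$ is a single uniformly drawn direction, the splitting rule, leaf fits and statistic are those of Masini and Medeiros. We use one estimation sample for all trees, stop by node size, and scan over the tuning parameters.

## 3 Main Results

**Assumption 2 (Forest).** The fraction $\alpha\in(0,1/2)$ is fixed. The law of $J$ is fixed and invariant under permutations of the coordinates, and $J$ is a singleton with probability $\pi>0$. The number of trees satisfies $B\ge n^{c}$ for some fixed $c>0$.

Thus the direction, as well as the threshold, may be chosen greedily at most nodes.

### 3.1 Testing for Heterogeneity

Validity is an elementary consequence of the sample split.

**Theorem 1 (Wilks Phenomenon).** *Under Assumption 1 and $\mathcal H_0$, the law of $\Lambda_{s,k}$ given the trees and the design does not depend on $(\beta,\sigma)$. Algorithm 1 rejects with probability at most $\tau$.*

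Write $\|f\|^2=\mathbb E[(X^\top f(Z))^2]$. Let $b^*$ be the constant vector closest to $\beta$ in this norm, and put $f=\beta-b^*$. Fix $C_0>0$ and $\kappa\in(0,1/2)$, which may be arbitrarily small. Let $\Theta(\gamma,\rho)$ consist of all $\beta$ with $\gamma$-Hölder norm at most $C_0$ such that
$$\|f\|\ge\rho\qquad\text{and}\qquad\int_{[\kappa,1-\kappa]^d}|f|^2\ge\kappa\int_{[0,1]^d}|f|^2. \tag{1}$$
The Hölder norm bounds the derivatives up to order $\lceil\gamma\rceil-1$ and the $(\gamma+1-\lceil\gamma\rceil)$-Hölder constants of the highest ones. In particular, $\gamma=1$ is the Lipschitz case.

**Theorem 2 (Separation Rate).** *Under Assumptions 1 and 2, let $\gamma>0$ and*
$$r_\gamma=\min\Big\{\frac{2\gamma}{4\gamma+d},\ \frac\gamma d\Big\}.$$
*For every $\zeta>0$,*
$$\inf_{\beta\in\Theta(\gamma,\,n^{-r_\gamma+\zeta})}\mathbb P_\beta(\text{Algorithm 1 rejects})\longrightarrow1.$$

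For $\gamma\ge d/4$ the exponent is $2\gamma/(4\gamma+d)$. The next statement is Ingster's lower bound, checked for our model and class.

**Theorem 3 (Optimality).** *Under Assumption 1, let $\gamma\ge d/4$ and $\tau<\tau'<1$. There is $c>0$ such that every level-$\tau$ test has worst-case power at most $\tau'$ over $\Theta(\gamma,cn^{-r_\gamma})$.*

*Remark.* For Lipschitz coefficients the test is optimal in dimensions $d\le4$, with exponent $2/(d+4)$. For twice differentiable coefficients it is optimal for $d\le8$. The exponent tends to $1/2$ as $\gamma$ grows, although each tree is piecewise constant in $Z$.

### 3.2 The Geometry of Greedy Trees

Define the subpolynomial scales
$$M=\lceil\ell^{1/200}\rceil,\qquad \eta=2^{-M^{160}},\qquad k_0=2^{M^{161}},\qquad \Delta=\exp(\ell^{0.999}).$$
They appear only in the analysis. Let $b(Q)$ be the population coefficient from regressing $X^\top f(Z)$ on $X$ given $Z\in Q$. Call a cut of $Q$ *strong* if
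$$s\,|Q|\,|b(Q^-)-b(Q^+)|^2>\eta^2.$$
Call a node $R$ *informative* if $N(R)>k_0$ and $R$ has a strong admissible cut whose two sides are unions of cells of $\mathcal T_k$ for every $k\le\eta^2N(R)$. This cut need not be the one chosen at $R$.

**Theorem 4 (Small Leaf or Captured Signal).** *Under Assumptions 1 and 2, suppose $\sup|f|\le\eta$. For every $s\le n$ and $z\in[\kappa,1-\kappa]^d$, a tree grown on $s$ observations satisfies at least one of the following with probability at least $1/\Delta$:*

*(i) the cell of $\mathcal T_{k_0}$ containing $z$ has diameter at most $\Delta s^{-1/d}$;*

*(ii) $z$ lies in an informative node.*

*Remark.* No smoothness of $\beta$ is needed here. Under $\mathcal H_0$ there are no informative nodes, so (i) itself has probability $n^{-o(1)}$. Under an alternative, the signal may distort the leaves, but then (ii) applies and the test detects it at a coarser level. A fraction $n^{-o(1)}$ of good trees suffices because every tree contributes a nonnegative amount of signal to the statistic.

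## 4 Conclusions

A likelihood ratio test based on a greedy random forest attains the minimax exponent for detecting heterogeneous partial effects, and it adapts to unknown smoothness. The randomness in the split directions and in the noise produces enough well-shaped leaves, unless the trees have already found the signal.

The result has limits. The factor $n^{o(1)}$ is large and has only asymptotic meaning. The proof uses Gaussian errors and a fixed dimension. Condition (1) excludes heterogeneity concentrated at the boundary, and we do not claim optimality for $\gamma<d/4$. Testing one coefficient while the others vary freely remains open for these trees.

## A Proofs

We take $\sigma=1$ and use the further scales
$$M_0=\lceil(\log\ell)^2\rceil,\qquad M_1=M_0^{11},\qquad\lambda=2^{M^2},\qquad\delta=2^{-M^4},\qquad\theta=2^{-M^5}.$$
For any fixed $c,C$ we have $\ell^C\ll e^{cM_0}$, $M_1\ll M$, $e^{CM}\ll\lambda$, $\delta\ll\lambda^{-CM}$, $\theta\ll\delta^C$ and $1/k_0\ll\eta^C$.

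Put $v_0=\ell^3/s$. Call the design of a subsample *regular* if, for all boxes $Q$ and for $h$ equal to $1$, $XX^\top$ and $XX^\top f(Z)/\sup|f|$ (with $0/0=0$),
$$\Big|\frac1s\sum_ih_i\mathbf 1\{Z_i\in Q\}-\mathbb E[h\mathbf 1\{Z\in Q\}]\Big|\le\ell\sqrt{(|Q|+v_0)/s}. \tag{S.1}$$
This has overwhelming probability, by Bernstein's inequality and a union bound over a grid of mesh $1/n$. Let $G(Q)=s^{-1}\sum_iX_iX_i^\top\mathbf 1\{Z_i\in Q\}$. A regular design has the following two properties, for a constant $a\in(0,\alpha]$.

**(R1)** Always $N(Q)\le Cs(|Q|+v_0)$. If $|Q|\ge v_0$, then $N(Q)/s$ and the eigenvalues of $G(Q)$ are of order $|Q|$.

**(R2)** If $|Q|\ge\ell v_0$, the admissible thresholds in each direction form an interval. After rescaling that side to $[0,1]$, the interval has length at least $c$ and lies in $[a,1-a]$.

### A.1 Proof of Theorem 1

On $\mathbb R^{\mathcal A}$, let $P_0$ project onto constant-coefficient fits, and let $P_t$ project onto the leafwise fits of tree $t$. Put $\bar P=B^{-1}\sum_tP_t$. Then $\bar PP_0=P_0$. Under $\mathcal H_0$,
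$$\mathsf{RSS}_0/\mathsf{RSS}_{s,k}=|(I-P_0)\varepsilon|^2\big/|(I-\bar P)\varepsilon|^2$$
for every $\beta$ and $\sigma$. The errors in $\mathcal A$ are independent of the trees and the design. Hence each $\mathsf p_{s,k}$ is a valid $p$-value, and the union bound applies. ∎

### A.2 Proof of Theorem 2

Let $\Pi_tf$ be the $\|\cdot\|$-projection of $f$ onto functions constant on the cells of $\mathcal T_k$ in tree $t$. Put $\mathcal E=B^{-1}\sum_t\|\Pi_tf\|^2$ and $\rho=\|f\|$. By Lemma 1, it suffices to find $(s,k)$, depending on $f$, such that with probability tending to one
$$n\mathcal E\ge n^{c}\big(\sqrt L+L\rho^2\big). \tag{S.2}$$
Here $L=\min\{s,s/(\alpha k)\}$ bounds the number of cells.

We use two facts. First, if disjoint boxes $Q_1,Q_2,\dots$ are unions of cells, then
$$\|\Pi_tf\|^2\ge c\sum_i|Q_i|\,|b(Q_i)|^2. \tag{S.3}$$
Second, let $\varphi\in[0,1]$ be a function of a tree and its subsample. Its forest average has variance at most $(3s/n+1/B)\mathbb E\varphi$. This follows from Hoeffding's (1948) bound that a U-statistic of order $s$ on $n'$ observations has at most $s/n'$ times the variance of its kernel. So if $s\le n^{1-c}$ and $\mathbb E\varphi\ge n^{-o(1)}$, the average is at least $\mathbb E\varphi/2$ with probability tending to one.

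**Large signals.** Suppose $\sup|f|>\eta$. By Hölder continuity, $|b(Q)|\ge\eta/2$ for every box of diameter at most $\eta^C$ that contains a maximizer of $|f|$. Take $s=k_0^2$ and $k=k_0$. With probability at least $\eta^{C'}$, the first direction sets on the path to that maximizer are singletons, with $C''\log(1/\eta)$ of them in each direction. By (R2), they produce such a box, of volume $n^{-o(1)}$ and with more than $k_0$ points. Thus $\mathcal E\ge n^{-o(1)}$ and $L=n^{o(1)}$, which gives (S.2).

**Choice of the subsample size.** Now suppose $\sup|f|\le\eta$. Lemma 2 gives $h\in(0,1)$ and $\mathcal U\subset[\kappa,1-\kappa]^d$ with
$$h\ge c\rho^{1/\gamma},\qquad|\mathcal U|\ge c\max\{h^d,\ \rho^2h^{-2\gamma}/\ell\}. \tag{S.4}$$
Moreover, $|b(Q)|\ge h^\gamma$ for every box of diameter at most $ch$ that meets $\mathcal U$. Let $s$ be the smallest power of two with $\Delta s^{-1/d}\le ch$. Since $r_\gamma\le\gamma/d$,
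$$s=h^{-d}n^{o(1)}\le\rho^{-d/\gamma}n^{o(1)}\le n^{1-c}.$$
Integrate Theorem 4 over $z\in\mathcal U$, and sort the informative nodes into $O(\ell)$ classes by size. One of the following two fractions $\varphi$ has $\mathbb E\varphi\ge n^{-o(1)}$. We set $\varphi=0$ on irregular designs.

**Case 1: $\varphi$ is the fraction of $\mathcal U$ covered by cells of $\mathcal T_{k_0}$ of diameter at most $ch$.** Take $k=k_0$. By (S.3) and (S.4),
$$\mathcal E\ge n^{-o(1)}|\mathcal U|h^{2\gamma}\ge n^{-o(1)}\rho^2.$$
Also $L\le s\le n^{1-c}$, and
$$n\rho^2/\sqrt s\ge n^{1-o(1)}\rho^{(4\gamma+d)/(2\gamma)}\ge n^{\zeta}.$$
This proves (S.2).

**Case 2: $\varphi$ is the fraction of $\mathcal U$ covered by informative nodes with $2^i<N(R)\le2^{i+1}$, for some $2^i\ge k_0$.** Put $L_0=s/2^i$ and $k=\eta^22^i$, so that $L\le L_0n^{o(1)}$. The maximal nodes in this class are disjoint and have volume at most $C/L_0$. Their number is therefore at least $c\varphi\max\{1,|\mathcal U|L_0\}$. The two sides of each strong cut contribute at least $c\eta^2/s$ to (S.3). Hence
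$$n\mathcal E\ge n^{-o(1)}\,\frac ns\,\max\{1,|\mathcal U|L_0\}.$$
This exceeds $n^cL\rho^2$, because $\rho^2\le C\ell|\mathcal U|$.

The maximum is also at least $\sqrt{|\mathcal U|L_0}$, so it remains to show that $nh^d\sqrt{|\mathcal U|}\ge n^c$. If $\gamma\le d$, then (S.4) gives
$$nh^d\sqrt{|\mathcal U|}\ge n^{1-o(1)}\rho h^{d-\gamma}\ge n^{1-o(1)}\rho^{d/\gamma}\ge n^c.$$
If $\gamma>d$, then $nh^d\sqrt{|\mathcal U|}\ge cnh^{3d/2}\ge cn^{1-3d/(4\gamma+d)}\ge cn^{2/5}$. All bounds are uniform in $\beta$. ∎

### A.3 Proof of Theorem 3

Divide $[\kappa,1-\kappa]^d$ into cubes with corners $z_i$ and side $h\asymp n^{-2/(4\gamma+d)}$. Let $\chi\ne0$ be smooth, supported in $(0,1)^d$, and of integral zero. For signs $v_i$ and a small $c_0$, put
$$\beta_v(z)=c_0h^\gamma\sum_iv_i\,\chi\big((z-z_i)/h\big)\,(1,0,\dots,0)^\top.$$
Since $g\Omega$ is Lipschitz, $|b^*|\le Cc_0h^{\gamma+1}$. Thus $\beta_v\in\Theta(\gamma,cc_0h^\gamma)$.

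Let $\mu_v=X^\top\beta_v(Z)$, and let $\mathcal L_v$ be the likelihood ratio against $\beta=0$. Then
$$\mathbb E_0[\mathcal L_v\mathcal L_{v'}]=\big(\mathbb Ee^{\mu_v\mu_{v'}}\big)^n\le\exp\Big(\sum_iv_iv_i'u_i+Cc_0^4nh^{4\gamma}\Big),\qquad0\le u_i\le Cc_0^2nh^{2\gamma+d}.$$
The average over independent uniform signs is at most $\exp\{Cc_0^4(n^2h^{4\gamma+d}+nh^{4\gamma})\}$. For $\gamma\ge d/4$ this is at most $e^{Cc_0^4}$. For small $c_0$, the mixture of the alternatives is therefore within total variation $\tau'-\tau$ of the null. ∎

### A.4 Proof of Theorem 4

If $s<k_0^3$, statement (i) is trivial. If $d=1$, it follows from (R1). Assume $s\ge k_0^3$ and $d\ge2$, and condition on a regular design.

**The split criterion.** Put $S(Q)=s^{-1/2}\sum_iX_i\varepsilon_i\mathbf 1\{Z_i\in Q\}$. These vectors are Gaussian with covariance $G(Q)$, and they are independent on disjoint boxes. Define
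$$\psi_Q(j,c)=\big|\Gamma\{S(Q^-)-G(Q^-)G(Q)^{-1}S(Q)\}\big|,\qquad\Gamma=\{G(Q^-)^{-1}+G(Q^+)^{-1}\}^{1/2}.$$
A cut reduces the residual sum of squares by $\Psi_Q(j,c)^2$, where $\Psi$ is the same expression with $\varepsilon_i$ replaced by $\varepsilon_i+X_i^\top f(Z_i)$.

This replacement adds the deterministic vector $\sqrt s\,\Gamma^{-1}\{\hat b(Q^-)-\hat b(Q^+)\}$ inside the norm, where $\hat b$ is the sample version of $b$. By (S.1), $|\hat b(Q^\pm)-b(Q^\pm)|\le C\ell\eta/\sqrt{s|Q|}$. So, when $|Q|\ge\ell v_0$,
$$|\Psi-\psi|\le C\ell\eta\quad\text{at every admissible cut that is not strong.} \tag{S.5}$$
The *deficit* of a cut is the amount by which its $\psi$ falls below the maximum of $\psi$ over admissible cuts with direction in $J$.

**The white noise tree.** We compare the tree with an idealized one. Replace $S$ by an $\mathbb R^p$-valued white noise $W$ on the unit cube, so that $G(Q)=|Q|I$, and set $v_0=1/n$. A cut is admissible if its relative position lies in $[\alpha,1-\alpha]$. The *white noise tree* maximizes $\psi$. It takes the leftmost maximizer within a direction and breaks ties between directions at random.

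In both settings, with overwhelming probability,
$$|S(Q)|\le\ell\sqrt{|Q|+v_0}\quad\text{for all boxes }Q. \tag{S.6}$$
For the sample this is a union bound over polynomially many sets. For $W$ it follows from a polynomial grid and the Gaussian modulus of continuity. Suppose the sides of two cuts have volume of order $v\ge\ell v_0$ and differ by sets of volume at most $ev$. Each difference is a union of at most $4d$ boxes, so (S.6) and (R1) give
$$|\psi-\psi'|\le C\ell\sqrt{e+v_0/v}. \tag{S.7}$$

**Step 1: the failure event.** Call a node with more than $k_0$ points *quiet* if two conditions hold. Its chosen cut is not strong, and no direction has an interval of relative length $\eta$ consisting of strong admissible cuts. By (S.5) and (S.7),
$$\text{the cut chosen at a quiet node has deficit at most }C\ell\sqrt\eta. \tag{S.8}$$

Lemma 4 constructs an *explored path* for $z$ from at most $\ell^C$ adaptive linear queries of $\varepsilon$. Its *history* consists of the direction sets and the answers so far, and $V\subset\mathbb R^s$ is the span of the queries. Let $\mathcal F$ be the event that at least one of the following occurs:

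- (S.6) fails;
- the explored path differs from the true path of $z$;
- $|P_V\varepsilon|$ exceeds the bound $\ell^C$ of Lemma 4;
- a node on the true path has more than $k_0$ points and is not quiet.

We claim that
$$\mathbb P(\mathcal F)\le e^{-c\ell^2}+\eta^{-C}\,\mathbb P(\text{(ii) holds}). \tag{S.9}$$
Only the last item needs an argument. A node whose chosen cut is strong is informative. Otherwise, let $R$ be the first node on the path with an interval of strong cuts, say in direction $j$. The direction sets at and below $R$ have not yet been used. With probability at least $\eta^C$, the next $C'\log(1/\eta)$ of them on the way to the midpoint of that interval all equal $\{j\}$. By (R2), one of these cuts falls in the interval. The first such cut splits a slab of $R$ that has at least $c\eta N(R)$ points and the full cross-section of $R$. So $R$ is informative, which proves (S.9).

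**Step 2: the start.** The *position* of $z$ in a node is its image $x$ when the node is rescaled to the unit cube. A coordinate $x_j$ is *central* if it lies in $[a/2,1-a/2]$. If $0<x_j<a/2$, a cut in direction $j$ multiplies $x_j$ by a factor between $1/(1-a)$ and $1/a$. So at most $C\log(1/x_j)$ such cuts make it central. The other end is symmetric.

Prescribe the following singleton direction sets:

1. Cut $CM^5$ times in each direction, so that the diameter falls below $\theta$.
2. Cut in each direction until that coordinate is central.
3. Cut $M_0$ times in direction $d$, and continue until $x_d$ is central.

Apply Lemma 5 with $H=M^6$ and with $H=M^{31}$. Off $\mathcal F$, and outside a noise event of probability $o(1)$, (S.8) shows that the cuts of item 1 stay $e^{-M^{30}}$ away from $z$. Item 2 then takes at most $CM^{30}$ steps. Likewise, the first $M_0$ cuts of item 3 stay $e^{-M^{155}}$ away from $z$. The whole prescription therefore takes at most $CM^{155}$ steps.

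Let $\mathcal S_0$ be the event that the explored path follows the prescription and completes it in that many steps. The direction sets are independent of $\varepsilon$, so
$$\mathbb P(\mathcal S_0)\ge q_0-\mathbb P(\mathcal F),\qquad q_0=\tfrac12(\pi/d)^{CM^{155}}.$$

**Step 3: one round.** Suppose the current node has more than $k_0^2$ points, all coordinates of the position are central, and the last $M_0$ direction sets were the same singleton. Let $y\in\mathbb R^d$ be the vector of log side lengths minus their mean.

Lemma 9 supplies a schedule of at most $d+5$ blocks. It has at most $M_1$ prescribed direction sets and $M$ freely drawn ones. Run it with an independent white noise in each block. With probability at least $1/M_1$, the final position lies in $[1/4,3/4]^d$, and the change $v$ in the log side lengths satisfies
$$\langle y,v\rangle\le CM_1|y|. \tag{S.10}$$

Condition on the explored path receiving the prescribed direction sets, and apply Lemma 7 block by block. Generate each white noise from the history at the end of its block, using the coupling kernel and new randomness. This leaves the conditional law of $\varepsilon$ unchanged and makes the successive white noises independent.

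On the event above, the idealized position is at least $\alpha^{2M}/4\ge1/\lambda$ from the boundary of the final cell of every block. A block turns an error $e$ in the position into an error of at most $\lambda(e+\sqrt\delta)$. The actual and idealized positions thus stay within $\delta^{1/3}$, and Lemma 7 applies throughout. If all the couplings succeed, the actual round ends at a central position and satisfies (S.10) with a larger $C$. Call such a round *successful*.

Let $\mathcal S_i$ be the event that $\mathcal S_0$ holds and the first $i$ rounds succeed. Once a round would start from a node with at most $k_0^2$ points, we stop and count all later rounds as successful. Since $e^{-cM_0}=o(1/M_1)$,
$$\mathbb P(\mathcal S_{i+1})\ge q_1\mathbb P(\mathcal S_i)-C\,\mathbb P(\mathcal F),\qquad q_1=(\pi/d)^{M_1}/(2M_1).$$

**Step 4: iteration.** Each round makes at least $M$ cuts, so we stop within $K\le C\ell/M$ rounds. Iterating gives
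$$\mathbb P(\mathcal S_K\setminus\mathcal F)+C\,\mathbb P(\mathcal F)\ge q_0q_1^K\ge\exp(-\ell^{0.996}). \tag{S.11}$$
By (S.10), a successful round increases $|y|^2$ by at most $CM_1|y|+CM^2$. When $|y|\ge M^2$, it therefore increases $|y|$ by at most $CM_1$. At the final node $R$,
$$|y|\le CM^{155}+CKM_1\le\ell^{0.996},\qquad k_0<N(R)\le k_0^2.$$
Hence $\operatorname{diam}R\le Ce^{|y|}(k_0^2/s)^{1/d}\le\Delta s^{-1/d}$, and (i) holds on $\mathcal S_K\setminus\mathcal F$. Combining (S.9) with (S.11) and averaging over the design proves the theorem. ∎

## B Auxiliary Lemmas and Proofs

**Lemma 1 (Detection).** *Fix $(s,k)$ and trees with at most $L\le n$ cells each. Suppose $\sup|f|\le C$ and $n\mathcal E\ge\ell^6(\sqrt L+L\|f\|^2)$. Then Algorithm 1 rejects with conditional probability $1-o(1)$.*

*Proof.* Put $D=\bar P-P_0$ and $A=2D-D^2$. Then $0\preceq D\preceq A\preceq I-P_0$ and $\operatorname{tr}A\le2pL$. Let $\nu=\operatorname{rank}(I-P_0)$. The statistic $\Lambda_{s,k}$ is an increasing function of $T=\nu\,Y^\top AY/\mathsf{RSS}_0$.

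Under the reference law, Chebyshev's inequality gives $T\le\operatorname{tr}A+C\ell^2\sqrt L$ except with probability $C\ell^{-4}$. There are $O(\ell^2)$ pairs $(s,k)$, so any larger value leads to rejection.

Let $\mu_i=X_i^\top f(Z_i)$ and $u_{t,i}=X_i^\top\Pi_tf(Z_i)$ for $i\in\mathcal A$. Since $u_t$ lies in the range of $P_t$,
$$\mu^\top\bar P\mu\ge\sum_{i\in\mathcal A}\frac1B\sum_t(2\mu_iu_{t,i}-u_{t,i}^2).$$
The outer summands are independent, with mean $\mathcal E$ and second moment at most $C\mathcal E$. Also $\mu^\top P_0\mu=O_{\mathbb P}(1)$, because $\mathbb E[X_i\mu_i]=0$. Thus $\mu^\top A\mu\ge n\mathcal E/5$ with probability $1-o(1)$.

The inequalities of Chebyshev and Markov now give, with probability $1-o(1)$,
$$Y^\top AY\ge\operatorname{tr}A+n\mathcal E/10-\ell^2\sqrt L,\qquad\mathsf{RSS}_0/\nu\le1+C\ell(n^{-1/2}+\|f\|^2).$$
Under the hypothesis on $\mathcal E$, the ratio exceeds $\operatorname{tr}A+C\ell^2\sqrt L$. ∎

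**Lemma 2 (Location of the signal).** *Let $\beta\in\Theta(\gamma,1/n)$, $\rho=\|f\|$ and $\sup|f|\le\eta$. There are $h\in(0,1)$ and $\mathcal U\subset[\kappa,1-\kappa]^d$ satisfying (S.4), such that $|b(Q)|\ge h^\gamma$ for every box of diameter at most $ch$ that meets $\mathcal U$.*

*Proof.* Consider the dyadic subcubes $D$ of $[\kappa,1-\kappa]^d$ whose side $h$ satisfies $\sup_D|f|\ge C_1h^\gamma$, for a large constant $C_1$. The whole cube is not one of them. The maximal ones cover the part of it where $f\ne0$, and they satisfy $\sup_D|f|\le C_1(2h)^\gamma$.

By (1), the integral of $|f|^2$ over the maximal cubes is at least $c\rho^2$. Those with $h^\gamma\le c'\rho$ contribute at most half of it, and only $O(\ell)$ other sizes remain. So for some $h\ge c\rho^{1/\gamma}$, the maximal cubes of side $h$ have total volume at least $c\max\{h^d,\rho^2h^{-2\gamma}/\ell\}$.

On such a cube, $f$ is within $Ch^\gamma$ of a Taylor polynomial of bounded degree. By equivalence of norms on polynomials, the gradient of that polynomial is at most $C\sup_D|f|/h$. Let $z_0$ maximize $|f|$ on $D$. For $z\in D$ with $|z-z_0|\le c_1h$,
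$$|f(z)-f(z_0)|\le C(c_1+1/C_1)|f(z_0)|.$$
For small $c_1$ and large $C_1$, every box in this region has $|b(Q)|\ge|f(z_0)|/2\ge h^\gamma$. The region contains a ball of radius $2ch$. Let $\mathcal U$ be the union of the concentric balls of radius $ch$. ∎

The remaining lemmas use the setting of Section A.4. Lemmas 3 and 5 apply both to the sample and to white noise, where $\Psi=\psi$.

**Lemma 3 (Few near-optimal cuts).** *Fix a box with $|Q|\ge\ell v_0$, a direction $j$, and a dyadic $w\le1$ with $w|Q|\ge v_0$. With overwhelming probability, the admissible thresholds at which $\Psi_Q(j,\cdot)$ is within $\ell^2\sqrt w$ of its maximum are covered by $\ell^C$ intervals of relative length $w$.*

*Proof.* We may assume $\ell^7w\le1$. Consider the dyadic intervals $I$ of relative length $w$ that meet the admissible range. Let $S_I$ be the value of $S(Q^-)$ at the left endpoint of $I$. Let $\Phi_I(u)$ be the supremum of $\Psi$ over admissible thresholds in $I$, computed with $S(Q^-)$ replaced by $u$. This function is convex and depends on the noise only through $S(Q)$. Under (S.6),
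$$\big|\Phi_I(S_I)-\sup\nolimits_I\Psi\big|\le C\ell\sqrt w. \tag{S.12}$$

Fix a level $t$, and put $K_I=\{\Phi_I\le t\}$. Call $I$ an *exit* if $S_I\notin K_I$, and a *near miss* if $t-3\ell^2\sqrt w\le\Phi_I(S_I)\le t$. The singular values of $\Gamma$ are of order $|Q|^{-1/2}$. A near miss therefore puts $S_I$ within $C\ell^2\sqrt{w|Q|}$ of the complement of $K_I$.

Divide the intervals into $2m$ residue classes, where $m=\lceil\ell^6\rceil$, and fix one class. Condition on $S(Q)$ and on the partial sums at relative distance $mw$ on either side of each left endpoint in the class. The $S_I$ in the class are then independent Gaussians with covariance of order $mw|Q|$.

Standardize $S_I$ to $\xi\sim\mathsf N(0,I_p)$, and let $u$ be the distance from the origin to the complement of the standardized $K_I$. By convexity, an exit has probability at least $\mathbb P(\xi_1>u)$. A near miss has probability at most $\mathbb P(|\xi|\ge u-C/\ell)$. The second probability is at most $\ell^C$ times the first if $u\le\ell$, and at most $e^{-c\ell^2}$ otherwise.

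Consequently, the probability of no exit and at least $\ell^{C+3}$ near misses is at most
$$\big(1-1/(1+\ell^C)\big)^{\ell^{C+3}}+ne^{-c\ell^2}.$$
Under (S.6), $\max_I\Phi_I(S_I)$ is within $C\ell$ of a deterministic number. Take a union bound over the classes and over levels in this range, spaced $\ell^2\sqrt w$ apart. At the first level above the maximum there is no exit, and every interval containing a near-optimal threshold is a near miss. ∎

**Lemma 4 (Exploration).** *There is a procedure that produces a path of admissible cuts for $z$, down to node size $k_0$, from at most $\ell^C$ adaptive queries. Each query asks for $S(Q\cap\{y_j\le c\})$, where $Q$ is the current node and $j\in J$. With overwhelming probability, this is the true path and $|P_V\varepsilon|\le\ell^C$ throughout. Given the history, $\varepsilon$ is Gaussian with mean $P_V\varepsilon$ and covariance $I-P_V$.*

*Proof.* The procedure knows $f$ and the design. At a node, query $S(Q)$ and treat each $j\in J$ as follows. Start with the whole side. At scale $w$, query $S_I$ for each current interval. Discard those whose $\Phi_I(S_I)$ falls below the largest by more than twice the bound in (S.12), and halve the others.

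The true maximizers always survive. Each survivor contains a threshold within $\ell^2\sqrt w$ of optimal, so Lemma 3 leaves at most $\ell^C$ survivors. When $w|Q|$ reaches the order of $v_0$, each survivor contains at most $C\ell^3$ observations. Querying all their thresholds determines the exact cut.

The faces of a node lie at observed coordinates or on the boundary of the cube. A union bound therefore covers all possible nodes, and the path has $O(\ell)$ steps. If the query budget is exceeded, choose any admissible cut.

Finally, orthonormalize the queries in order. Each new unit vector is determined by the history and is orthogonal to the earlier ones. By induction, the answers are independent standard Gaussians and the stated conditional law holds. The bound on $|P_V\varepsilon|$ follows. ∎

**Lemma 5 (Cuts avoid a given point).** *Fix $x\in[0,1]^d$ and $H\ge\log\ell$ with $e^{-H^5}\ge v_0$. With probability $1-o(1)$, the following holds for every box with $|Q|\ge e^{-H}$ and every $j$. Each admissible threshold $c$ with $|c-x_j|\le e^{-H^5}$ satisfies*
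$$\psi_Q(j,c)\le\max_{c'}\psi_Q(j,c')-e^{-H^5}.$$

*Proof.* Put $w_i=e^{-iH^2}$, and consider $1\le i\le H^2$. Fix a direction $j$, a sign, and a vector $v$ in a finite $1/8$-net of the unit sphere. Also fix a cross-section $E$ with $|E|\ge e^{-H}/2$ and faces on a grid of mesh $e^{-10H}$.

The boxes with cross-section $E$ that extend from $x_j\pm w_{i+1}$ to $x_j\pm w_i$ are disjoint. Put $t_i=\sqrt{w_i|E|}$. Independently for each $i$, the noise sum on the $i$th box is within $t_i/8$ of $t_iv$ with probability at least $c$. There are $e^{O(H)}$ choices in all. So with probability $1-o(1)$, every choice has a successful index $i$.

Given $Q$ and $c$, choose the sign that points into the admissible range, and approximate the cross-section of $Q$ by some $E$. By (S.6), moving the threshold from $x_j$ to $x_j\pm w_i$ changes $S(Q^-)$ by plus or minus the above sum, up to $o(t_i)$.

Write $\psi_Q(j,x_j)=|\Gamma U|$, and take a unit vector $e$ with $e^\top\Gamma U=|\Gamma U|$. Then $|\Gamma(U+u)|\ge|\Gamma U|+e^\top\Gamma u$ for all $u$. Choose $v$ so that the change in $S(Q^-)$ is aligned with $\Gamma e$. At a successful index this raises the criterion by at least $ct_i$. The changes in $\Gamma$ and $G(Q^-)$ cost at most $C\ell e^Hw_i=o(t_i)$.

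The net gain exceeds $e^{-H^4}$. By (S.7), $|\psi_Q(j,c)-\psi_Q(j,x_j)|=o(e^{-H^4})$, which completes the proof. ∎

**Lemma 6 (Stability of the white noise tree).** *Fix $x$ and direction sets $J_1,\dots,J_T$ with $T\le2M$. With probability at least $1-\lambda^{-1/2}$, the following holds at each step $t$ on the path of $x$ and for each dyadic $w\in[\delta,\lambda^{-3t}]$. Every admissible cut with direction in $J_t$ and deficit at most $\sqrt w/\lambda$ has the direction of the chosen cut and lies within $3w$ of it.*

*Proof.* Fix $t$, $w$, $j\in J_t$ and a dyadic interval $I$ of length $w$. Let $I^+$ be the concentric interval of length $3w$. Let $\phi$ be the trapezoid equal to one on $I$ and zero outside $I^+$. Only intervals with $I^+\subset[0,1]$ matter. Let $\xi_I\sim\mathsf N(0,I_p)$ be the coefficient of $W$ on the unit vector $\sqrt{w/2}\,\phi'(y_j)$.

Let $\mathcal G_I$ be the event that the assertion holds before step $t$, that $|\xi_I|\le\ell$, and that some cut $(j,c)$ with $c\in I$ violates it at step $t$ and scale $w$.

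On $\mathcal G_I$, the interval $I^+$ lies inside side $j$ of the current node, at distance at least $e^{-CM}$ from its ends. Change $\xi_I$ by at most $2\ell$. At this node and its ancestors, only the criteria in direction $j$ with thresholds in $I^+$ are affected. They change by at most $C\ell\sqrt{w/h}\le\lambda^{1/4}\sqrt w$, where $h$ is the length of side $j$. At any step $u<t$, the affected cuts have deficit greater than $\lambda^{-3u/2-1}\ge\lambda^{1/2}\sqrt w$. So the node reached at step $t$ does not change.

Condition on all components of $W$ except $\xi_I$. Let $\mathcal N_I$ be the event that some value of $\xi_I$ produces $\mathcal G_I$. On $\mathcal N_I$, the node at step $t$ is the same for all $|\xi_I|\le\ell$. So is the supremum $m$ of the criterion over the unaffected cuts.

On $\mathcal G_I$ the chosen cut is an unaffected one. Hence the maximum of $\psi$ over $I$ lies in $[m-\sqrt w/\lambda,m]$. That maximum has the form $\max_c|a_c\xi_I+b_c|$, with scalars $a_c\ge e^{-CM}\sqrt w$. Thus $\xi_I$ lies in a convex set, within $e^{CM}/\lambda$ of its boundary. For any convex set in $\mathbb R^p$, an inner shell of width $u$ has standard Gaussian measure at most $C_pu$ (Ball, 1993). It follows that
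$$\mathbb P(\mathcal G_I)\le e^{CM}\lambda^{-1}\,\mathbb P(\mathcal N_I).$$

On $\mathcal N_I\cap\{|\xi_I|\le\ell\}$, the interval $I$ contains a cut of the actual node with deficit at most $C\ell\sqrt{w/h}$. Apply Lemma 3 to all boxes on a grid of mesh $n^{-2}$, and use (S.7). With overwhelming probability, at most $\ell^C$ intervals have this property. Since $\mathcal N_I$ is independent of $\xi_I$, we get $\sum_I\mathbb P(\mathcal N_I)\le\ell^C$. All $|\xi_I|\le\ell$ with overwhelming probability, so summing over $t$, $w$ and $j$ completes the proof. ∎

**Lemma 7 (Renewal).** *Fix a history ending at a node $R$ with $N(R)>k_0^{3/2}$, and let $x$ be the position of $z$ in $R$. Suppose the last $M_0$ direction sets were $\{i\}$, and the node $R^0$ reached $M_0$ steps earlier has diameter at most $\theta$. Fix the next $T\le2M$ direction sets, of which the first $M_0$ are $\{j\}$ with $j\ne i$.*

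*The continuation of the history can be coupled with a white noise tree using these direction sets so that the following holds. If $x$ is at least $\lambda^{-2}$ from the boundary of its final white noise cell, then the faces of that cell are within $\sqrt\delta$ of those of the final explored node, in the coordinates of $R$. The coupling fails with probability at most $e^{-cM_0}$ plus the conditional probability of $\mathcal F$.*

*Proof.* Rescale $R$ to the unit cube, and normalize the $X$'s by the matrix $(s|R|g(z)\Omega(z))^{-1/2}$. This does not change the criteria. By (S.1) and the Lipschitz conditions, the sum of $XX^\top$ over any box $Q\subset R^0$ of rescaled volume at least $\delta^C$ is $|Q|(I+O(\theta))$. Counts are proportional to volumes with the same accuracy.

Put $r=(1-a)^{M_0}$. Let $R^*$ be the slab $\{|y_j-x_j|\le r\}$ of $R$, enlarged to the grid of mesh $\delta$. Divide $R^*$ into grid cubes, and divide $R\setminus R^*$ into grid slabs in direction $j$. Call these pieces *atoms*.

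Identify a function $\phi:R^0\to\mathbb R^p$ with the vector $(X_l^\top\phi(Z_l))_l$. Let $F$ be the space of vectors given by functions that vanish outside $R$, are constant on atoms, and are empirically orthogonal to the constants on $R$. The first $M_0$ cuts are in direction $j$, and all later nodes lie in $R^*$. So once boxes and thresholds are rounded to the grid, every value of $\psi$ needed on the path is a function of $P_F\varepsilon$.

*Near orthogonality.* We claim that
$$|\langle u,v\rangle|\le C\sqrt r\qquad\text{for all unit vectors }u\in F,\ v\in V. \tag{S.13}$$
Queries above $R^0$ were made in boxes containing $R^0$. Later queries were slabs of $R^0$ in direction $i$. Hence, on $R^0$, the vector $v$ is given by an additive step function $\chi=\sum_t\chi_t(y_t)$ with at most $\ell^C$ jumps. Let $\phi$ represent $u$, so that $|\phi|^2\le C\delta^{-d}$.

Divide each side of $R^0$ at the jumps and at the grid points of $R$. Delete the intervals shorter than $\delta^{d+3}$, and let $D$ be the product of what remains. The deleted length is at most $2\delta^{d+2}$ in each direction. By (R1), the part of $u$ outside $D$ has norm $O(\delta)$. On $D$, the approximation of the Gram matrices applies to every box of the product grid. Therefore
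$$\langle u,v\rangle=\int_D\phi^\top\chi+O(\delta),\qquad\int_D\phi=O(\delta),\qquad\int_D|\phi|^2\le2,\qquad\int_D|\chi|^2\le2.$$

Center the $\chi_t$ on $D$, and add a constant term $\chi_0$. The terms are then orthogonal, so each has bounded norm. The node $R$ occupies a fraction $O(r)$ of $D$ in direction $i$. The slab $R^*$ does so in both directions $i$ and $j$. Each term of $\chi$ is free of at least one of these two variables, so its norm on $D\cap R^*$ is $O(\sqrt r)$. This bounds the integral over $R^*$.

On $R\setminus R^*$, the function $\phi$ depends only on $y_j$. Its integral against $\chi_j$ is $O(\sqrt r)$, because $R$ is thin in direction $i$. Its integral against any other term factors into a bounded mean of that term and $\int_{D\setminus R^*}\phi$. The latter is $O(\delta+\sqrt r)$. This proves (S.13).

*Coupling.* By Lemma 4, the conditional law of $P_F\varepsilon$ is Gaussian with mean $P_FP_V\varepsilon$ and covariance $P_F-P_FP_VP_F$. We may assume $|P_V\varepsilon|\le\ell^C$, since otherwise $\mathcal F$ is certain. By (S.13), the mean has norm at most $\ell^C\sqrt r$. The covariance perturbation has rank at most $\ell^C$ and norm $O(r)$. Pinsker's inequality bounds the total variation distance to the standard Gaussian on $F$ by $e^{-cM_0}$.

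Couple $\varepsilon$ with a standard Gaussian $\varepsilon'$ so that $P_F\varepsilon=P_F\varepsilon'$ outside an event of that probability. Transform the sum of $X\varepsilon'$ on each atom $Q$ to have covariance exactly $|Q|I$. This takes a matrix $I+O(\theta)$. Extend the transformed sums to a white noise $W$. On the rounded boxes, the two criteria differ by at most $\theta\delta^{-C}\le\delta$ with overwhelming probability.

*Following the path.* Work off $\mathcal F$, and suppose that $W$ satisfies (S.6) and Lemma 6. Assume that the faces of the two current nodes differ by at most $e$. Their admissible ranges differ by at most $C(e+\delta)$. By rounding and (S.7), the criteria at thresholds this close differ by at most $\lambda\sqrt{e+\delta}$.

By (S.8), the explored cut is therefore within $C(e+\delta)$ of an admissible white noise cut with deficit at most $\lambda^2\sqrt{e+\delta}$. Apply Lemma 6 with a dyadic $w$ between $\lambda^6(e+\delta)$ and twice that value. The two chosen cuts have the same direction and differ by at most $\lambda^7(e+\delta)$.

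Starting from $e=0$, the error stays below $\lambda^{16M}\delta\le\sqrt\delta$, so $w$ always lies in the permitted range. The margin $\lambda^{-2}$ ensures that both paths take the same side at every step. ∎

**Lemma 8 (Smoothing of the position).** *Fix $r_0$ with $(1-\alpha)^{r_0}<a/2$. Let $[A,A+w]$ be the cell of a central point $x$ after $r_0$ cuts of the one-dimensional white noise tree, and put $x'=(x-A)/w$. Let $x''$ be the position of $x'$ in an independent partition of $[0,1]$ into intervals of length at most $(1-\alpha)^{M_0}$. Uniformly in $x$, the pair $(w,x'')$ is within total variation $o(1)$ of $(w,U)$, where $U$ is an independent uniform variable.*

*Proof.* The first cut maximizes $|\mathsf B(u)|/\sqrt{u(1-u)}$ over $[\alpha,1-\alpha]$, for a Brownian bridge $\mathsf B$ in $\mathbb R^p$. This process is stationary in $\log(u/(1-u))$. For a continuous stationary process, the law of the leftmost maximizer over a compact interval is absolutely continuous in the interior of the interval (Samorodnitsky and Shen, 2013). Lemma 5 excludes atoms at the endpoints. So the first cut has a density.

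Next, the cuts along any fixed sequence of left and right turns have a joint density. Suppose this holds for the first $t-1$ cuts. Some interval $I$ with rational endpoints lies inside the current cell and contains its admissible range in its interior. For a fixed $I$, on the event that it does so, the earlier cuts equal those obtained by forbidding thresholds in $I$. The latter are functions of the Brownian path outside $I$.

Given that part of the path, the bridge of the current cell, restricted to the admissible range, has a law equivalent to that of an unconditioned bridge. The next cut thus has a conditional density. Fubini's theorem and a countable union over $I$ complete the induction.

Since $x$ is central, both ends of its cell are cut points. Hence $(A,w)$ has density $h(A,w)\mathbf 1\{A<x<A+w\}$, where $h$ is the sum of the densities of the interior cells. The function $h$ is integrable and does not depend on $x$ or $n$.

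Approximate $h$ in $L^1$ by a continuous, compactly supported $\tilde h$. The corresponding density of $(w,x')$ is $w\tilde h(x-wx',w)$, which is uniformly continuous, uniformly in $x$. Making it constant in $x'$ on each interval of the partition costs $o(1)$. After that replacement, $x''$ is uniform and independent of $w$. ∎

For the last lemma, a *block in direction $j$* is a sequence of direction sets whose first $M_0$ and last $M_0$ entries are $\{j\}$. A *schedule* is a list of blocks in which consecutive blocks have different directions. To run a schedule, rescale the current cell to the unit cube before each block and use a new, independent white noise.

**Lemma 9 (A balancing schedule).** *Let $x$ have central coordinates, let $y\in\mathbb R^d$ have sum zero, and fix a direction $i$. There is a schedule of at most $d+5$ blocks, the first not in direction $i$, with the following properties. It consists of at most $M_1$ prescribed singletons and $M$ independent copies of $J$. With probability at least $1/M_1$, the final position lies in $[1/4,3/4]^d$ and (S.10) holds.*

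*Proof.* Relabel the coordinates so that $i\ne1$, and write $j^m$ for $m$ copies of $\{j\}$. We first make the position uniform, and then use symmetry. All approximations are in total variation.

*(a) Run the block $1^{M_0}\,2^{r_0}\cdots d^{\,r_0}\,1^{M_0}$, and then the blocks $2^{M_0},\dots,d^{\,M_0}$.*

If side $j$ of a box is all of $[0,1]$, its bridge in direction $j$ is independent of the noise on all sets that are full in that direction. So the cuts in directions $2,\dots,d$ of the first block follow independent one-dimensional trees.

Let $I\times E$ be the cell before the closing run in direction 1. The bridge that drives this run is $|E|$ times the bridge of $I\times[0,1]^{d-1}$, plus
$$W\big((\mathbf 1_{I\cap[0,c]}-u\mathbf 1_I)\otimes(\mathbf 1_E-|E|)\big),\qquad u=|I\cap[0,c]|/|I|.$$
The function in this display is orthogonal to all functions of $y_1$ and to all functions of the form $\mathbf 1_I\otimes h$. The term is therefore conditionally a Brownian bridge whose law depends on $E$ only through $|E|$. Given the side lengths of $E$, the new $x_1$ is independent of the location of $E$.

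By Lemma 8, after the remaining blocks of (a), the coordinates $x_2,\dots,x_d$ are independent uniforms, independent of $x_1$, up to $o(1)$.

*(b) Run the block $1^{M_0+t}$, with the smallest $t\ge0$ that makes $x_1$ central.*

This affects only $x_1$. Apply Lemma 5 with $H=M_0^2$ to the first block of (a) and to the first $M_0$ cuts here. With probability $1-o(1)$, the position after these cuts is at least $e^{-M_0^{10}}$ from both ends. Then $t\le CM_0^{10}$.

*(c) Run the block $2^{M_0}\,1^{r_0}\,2^{M_0}$, and then the block $1^{M_0}$.*

Condition on $x_1$ and the noise of the first block. The cells met as $x_2$ varies partition $[0,1]$. So the new $x_2$ is uniform and independent of its cell, and hence of the new $x_1$. The cuts in direction 1 follow a one-dimensional tree, so Lemma 8 applies to $x_1$. After (c), the whole position is uniform on the cube, up to $o(1)$.

*(d) Run $j^{M_0}$, then $M$ copies of $J$, then $j^{M_0}$, as one block.* If $j=1$, precede it by the block $2^{M_0}$, which preserves uniformity.

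Let $v^{(j)}$ be the vector of log side lengths produced by this block from a uniform position. The noise, the position and the law of $J$ are invariant under permutations. So $v^{(1)},\dots,v^{(d)}$ have the laws of the $d$ cyclic shifts of $v^{(1)}$. The inner products of $y$ with these shifts sum to zero. We can therefore choose $j$ with
$$\mathbb P\big(\langle y,v^{(j)}\rangle\le0\big)\ge1/d.$$
Given the final cell, the position is again uniform, and it lies in $[1/4,3/4]^d$ with probability $2^{-d}$. The earlier blocks change the log side lengths by at most $CM_1$.

Thus, with probability at least $c$, both conclusions hold and $t\le CM_0^{10}$. For some deterministic value of $t$, they hold with probability at least $c/M_0^{10}\ge1/M_1$. ∎
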